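\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\op}[1]{\textnormal{\textsc{#1}}}

\title{\textbf{Zero-Shuffle Railcar Sorting with Batch Moves:\\ Two Tracks Are Easy, Three Are Hard}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locomotive in a flat railyard can move several coupled railcars at once. Zhao, Geunes, and Nie (2025) considered the problem of sorting a train by such batch moves on $k$ sorting tracks, with no car visiting two of them. They showed that for $k\ge4$ it inherits the hardness of the classical problem in which cars move one at a time. We ask whether batch moves create difficulty of their own, and find that they do. We give an exact coloring model for the problem and use it to determine the complexity for every $k$. Two tracks can be handled in $O(n^2)$ time by a reduction to 2-SAT. With three tracks the problem is $\mathcal{NP}$-complete, and the Exponential Time Hypothesis rules out time $2^{o(n/\log n)}$, although the single-car problem is solvable in time $n^{O(\log n)}$. Under the midnight constraint, the number of tracks needed for single-car moves is the length of a longest increasing subsequence. With batch moves, we show that this number is $\mathcal{NP}$-hard to compute, while each fixed $k$ remains tractable.
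\end{abstract}

\section{Introduction}
Freight trains are assembled in yards where both track space and locomotive time are scarce. In a flat yard with one-sided tracks, each track behaves as a stack. A locomotive couples to the cars nearest the switch end of one track and pushes them, in unchanged order, onto another. We call this a \emph{batch move}.

A basic planning task is to put an inbound train into a prescribed order using $k$ sorting tracks. Transferring cars between two sorting tracks is a \emph{shuffle}, and a planner would like to know whether $k$ tracks suffice to avoid shuffles altogether. When cars move one at a time, this is a well-studied graph coloring problem.

Zhao, Geunes, and Nie (2025) introduced the batch version as a special case, called RSP-sc, of their railcar shunting problem (RSP). They padded single-car instances with dummy cars that cancel the benefit of batching, and so obtained $\mathcal{NP}$-hardness for $k\ge4$. An argument of this kind applies only where the single-car problem is already hard. This paper asks whether batch moves can make an easy sorting problem hard, and if so, how many tracks this takes. Table~\ref{tab:summary} gives the answer.

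\begin{table}[h]
\centering\small
\caption{Zero-shuffle sorting of $n$ cars. Bold entries are new; see Section~\ref{sec:lit} for the others.}\label{tab:summary}
\begin{tabular}{lll}
\toprule
Setting & Single-car moves & Batch moves\\
\midrule
$k=1$ & polynomial & polynomial\\
$k=2$ & polynomial & \textbf{polynomial}\\
$k=3$ & $n^{O(\log n)}$; polynomial time announced & \textbf{NP-complete}\\
fixed $k\ge4$ & NP-complete & NP-complete\\
midnight, fixed $k$ & polynomial & \textbf{polynomial}\\
midnight, $k$ in the input & polynomial & \textbf{NP-complete}\\
\bottomrule
\end{tabular}
\end{table}

We make four contributions.
\begin{itemize}
\item \textbf{An Exact Model}: Zero-shuffle plans correspond to colorings of an arc diagram under three rules. The pairwise conflict graph used previously does not determine feasibility, even for one track.
\item \textbf{Hardness with Three Tracks}: The problem is $\mathcal{NP}$-complete for $k=3$, even if the locomotive carries at most three cars.
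\item \textbf{Hardness under the Midnight Constraint}: Minimizing the number of tracks is $\mathcal{NP}$-hard when all cars must enter the sorting tracks before any car leaves.
\item \textbf{An Exact Algorithm for Two Tracks}: We solve the case $k=2$ in $O(n^2)$ time, so the threshold of three is sharp unless $\mathcal P=\mathcal{NP}$.
\end{itemize}

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:def} defines the problem. Section~\ref{sec:model} develops the model, which yields the hardness results of Section~\ref{sec:hard} and the algorithms of Section~\ref{sec:alg}. Section~\ref{sec:end} lists open questions. The appendices contain the proofs.

\section{Literature Review}\label{sec:lit}
One stream of work treats parallel stacks with single-car moves. Even and Itai (1971) related zero-shuffle sorting to the coloring of circle graphs. Under the midnight constraint they obtained permutation graphs, so the number of stacks needed is the length of a longest increasing subsequence. Rosenstiehl and Tarjan (1984) gave a linear-time algorithm for two stacks, and Unger (1988) proved that $k$-coloring circle graphs is $\mathcal{NP}$-complete for every fixed $k\ge4$. K\"onig and L\"ubbecke (2008) built on this to show that the number of shuffles is hard to approximate. For three colors, Bachmann, Rutter, and Stumpf (2024) showed that an earlier claimed algorithm is flawed. Ajaykrishnan et al.\ (2026) then gave an $n^{O(\log n)}$ algorithm, and a recent preprint announces a polynomial one (``Polynomial-Time Algorithm,'' 2026). We use these two results only for comparison.

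A second stream permits batch moves. Albert and Atkinson (2002) call a stack with batch pushes and pops a \emph{fork stack}. For a single fork stack, which is our case $k=1$, they give a sorting algorithm and determine the minimal unsortable permutations. Zhang, Liu, and Kopfer (2016) study search procedures for container relocation with batch moves. Zhao and Geunes (2026a, 2026b) develop learning heuristics for flat yards. The second of these papers also proves hardness for a consolidation problem in which tracks have finite capacity and their number is part of the input.

The closest work is that of Zhao et al.\ (2025), who pose the problem with $k$ sorting tracks, derive conditions under which two cars cannot share a track, and prove hardness for $k\ge4$. We know of no earlier result on the complexity of the batch problem for $k=2$, for $k=3$, or for several tracks under the midnight constraint.

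\section{Problem Definition}\label{sec:def}
A \emph{train} is a permutation $\sigma=[a_1\ \cdots\ a_n]$ of the cars $1,\dots,n$. (A car may stand for a group that stays coupled.) We list every track from its switch end, which we call the top. The train starts on a source track. There are $k\ge1$ sorting tracks and a sink track, all initially empty and of unlimited length.

An \emph{entry move} takes a nonempty top segment of the source and places it, in the same order, on top of a sorting track. An \emph{exit move} does the same from a sorting track to the sink. The cars moved form an \emph{entry batch} or an \emph{exit batch}, respectively.

\begin{definition}[\textbf{BZSP}]
A \emph{plan} for $\sigma$ is a sequence of entry and exit moves after which the sink reads $[n\ \cdots\ 2\ 1]$. The batch zero-shuffle problem (BZSP) asks whether $\sigma$ has a plan on $k$ sorting tracks. A \emph{midnight plan} is a plan in which all entry moves precede all exit moves.
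\end{definition}

Zhao et al.\ (2025, Appendix C.1) show that the BZSP is equivalent to their RSP-sc. Allowing direct moves from source to sink would not affect the BZSP, since an entry move followed by an exit move has the same effect.

A train is \emph{reduced} if $a_{i+1}\ne a_i-1$ for all $i$. The following lemma lets us make any train reduced in $O(n^2)$ time.

\begin{lemma}\label{lem:reduce}
Let $\sigma'$ arise from $\sigma$ by deleting one car and renumbering. If $\sigma$ has a plan on $k$ tracks, so does $\sigma'$. The converse holds if the deleted car is $a_{i+1}=a_i-1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

\section{BZSP Model Formulation}\label{sec:model}
\subsection{Arc diagrams}
An \emph{arc diagram} has finitely many vertices on a line, each either an \emph{entry vertex} or an \emph{exit vertex}. Every arc $(u,w)$ joins an entry vertex $u$ to an exit vertex $w>u$, and every vertex meets an arc. Arcs $(u,w)$ and $(u',w')$ \emph{cross} if $u<u'<w<w'$. Arcs with the same two ends are \emph{parallel}, and a maximal set of parallel arcs is a \emph{bundle}.

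We order the arcs by exit vertex, then by entry vertex, and then by a fixed order within each bundle. The arcs at an entry vertex thus run from short to long, and those at an exit vertex from long to short.

\begin{definition}[\textbf{Valid coloring}]
A coloring of the arcs is \emph{valid} if it obeys three rules.
\begin{enumerate}
\item[\rm(C1)] Crossing arcs have different colors.
\item[\rm(C2)] At each vertex, the arcs of any one color are consecutive.
\item[\rm(C3)] If two parallel arcs have the same color, then at one or both of their ends no arc outside their bundle has that color.
\end{enumerate}
\end{definition}

Informally, arcs of one color at a vertex travel as a batch. Rule (C3) reflects that two cars in the wrong order can be put right by coupling them on the way in or on the way out, but not by doing both.

\subsection{The diagram of a train}
Let $\pi(x)$ be the position of car $x$ in $\sigma$, and put $\rho(x)=\max_{z\le x}\pi(z)$. Car $x$ is \emph{waiting} if $\rho(x)>\pi(x)$. The \emph{timetable} of $\sigma$ lists, for $t=1,\dots,n$, the arrival of $a_t$ and then the departures of all cars $x$ with $\rho(x)=t$, in increasing order. Each car arrives before it departs, and the departures occur in the order $1,\dots,n$.

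Cars $x<y$ \emph{overlap} if $y$ arrives between the arrival and the departure of $x$. Equivalently, $\pi(x)<\pi(y)<\pi(z)$ for some $z<x$. Overlapping cars are both waiting.

An \emph{entry run} is a maximal increasing sequence of waiting cars in consecutive positions. An \emph{exit run} is a maximal sequence $x,x+1,\dots,y$ of waiting cars whose positions increase. If $\rho(x)=t$, then $a_t\le x$, so $\rho(a_t)=t$ and $a_t$ is not waiting. The arrivals of an entry run are therefore consecutive in the timetable. So are the departures of an exit run, because $\rho(x+1)=\rho(x)$ whenever $x+1$ is waiting.

The diagram $D(\sigma)$ has one vertex for each run, in timetable order. Each waiting car is an arc from its entry run to its exit run, and arcs are ordered by car number. This agrees with the order prescribed above. Since the events of each vertex are consecutive,
\begin{equation}\label{eq:overlap}
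\text{two cars overlap if and only if they are arcs that cross or share a vertex.}
\end{equation}

\begin{theorem}\label{th:model}
A reduced train $\sigma$ has a plan on $k$ tracks if and only if $D(\sigma)$ has a valid $k$-coloring. The plan can be chosen so that every batch with more than one car consists of arcs at a single vertex.
\end{theorem}

\begin{lemma}\label{lem:realize}
Given an arc diagram $D$ with $m$ arcs, one can construct in polynomial time a reduced train $\sigma$ with at most $5m$ cars such that $D(\sigma)=D$.
\end{lemma}

Both results are proved in Appendix~\ref{app:model}. As an example, take $\sigma=[2\ 4\ 5\ 1\ 6\ 3]$. Its vertices, from left to right, are the entry run $\{2,4,5\}$, the exit run $\{2\}$, the entry run $\{6\}$, and the exit run $\{4,5,6\}$. No arcs cross, and the conflict graph of Zhao et al.\ (2025, Appendix C) has no edges. Nevertheless, a single color violates (C3) at the parallel arcs $4$ and $5$, so one track does not suffice. This does not contradict their hardness theorem, but it shows that pairwise conflicts cannot describe all instances.

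The model also gives the worst-case saving from batch moves. With single-car moves, the train $[2\ 3\ \cdots\ n\ 1]$ needs $n-1$ tracks.

\begin{corollary}\label{cor:half}
For $n\ge10$, the least number of tracks on which every train of $n$ cars has a plan is $\lfloor n/2\rfloor$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

\section{Complexity}\label{sec:hard}
\subsection{Three sorting tracks}
Consider two parallel arcs of one color, with one further arc at each end. By (C3), at most one of the two further arcs has that color. The pair therefore carries a bit between distant parts of the diagram while its own color stays fixed, so the arcs that cross it are unaffected by the bit. Appendix~\ref{app:three} uses such pairs as wires in a reduction from 3-SAT.

\begin{theorem}\label{th:three}
The BZSP is $\mathcal{NP}$-complete for every fixed $k\ge3$. For $k=3$, it remains so if each move may carry at most three cars, and it has no $2^{o(n/\log n)}$-time algorithm unless the Exponential Time Hypothesis (ETH) fails.
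\end{theorem}

Under ETH, three tracks are thus strictly harder with batch moves than with single-car moves. Also, since the minimum number of shuffles may be zero, no polynomial-time algorithm approximates it within any factor on three tracks unless $\mathcal P=\mathcal{NP}$.

\subsection{The midnight constraint}
Under the midnight constraint, all entry vertices precede all exit vertices. Appendix~\ref{app:midnight} shows that colors can then be treated as heights in a partial order. Depending on where the further arcs attach, (C3) either forces a choice or takes the minimum of two heights. These two operations suffice to encode planar satisfiability.

\begin{theorem}\label{th:midnight}
Given $\sigma$ and $k$, it is $\mathcal{NP}$-complete to decide whether $\sigma$ has a midnight plan on $k$ tracks.
\end{theorem}

\section{Exact Algorithms}\label{sec:alg}
\subsection{Two sorting tracks}
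With two colors, rules (C2) and (C3) constrain three and four arcs at a time. Two structural facts turn them into clauses of size two.

A bundle is \emph{enclosed} if, at each of its ends, some arc precedes it and some arc follows it. A 2-coloring is \emph{normal} if the arcs of each enclosed bundle have pairwise different colors and every other bundle is monochromatic.

\begin{lemma}\label{lem:normal}
If an arc diagram has a valid 2-coloring, it has one that is also normal.
\end{lemma}

A \emph{block} is a connected component of the graph that joins two arcs when they cross or are parallel. A \emph{corner} is a vertex together with two arcs that are consecutive there. Let $F$ be the simple graph on the blocks in which two distinct blocks are adjacent if some corner has an arc in each.

\begin{lemma}\label{lem:forest}
The graph $F$ is a forest.
\end{lemma}

A normal coloring satisfying (C1) is determined on each block up to exchanging the two colors. We use one variable for each edge of $F$, recording whether exactly one of its two blocks has its colors exchanged. These variables are independent because $F$ is a forest, and in terms of them (C2) and (C3) form a 2-SAT instance.

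\begin{theorem}\label{th:two}
For $k=2$, one can find a plan or determine that none exists in $O(n^2)$ time.
\end{theorem}

\subsection{A fixed number of tracks under the midnight constraint}
A dynamic program shows that Theorem~\ref{th:midnight} needs an unbounded number of tracks.

\begin{proposition}\label{prop:dp}
The existence of a midnight plan on $k$ tracks can be decided in $n^{O(k)}$ time.
\end{proposition}

The results of this section are proved in Appendix~\ref{app:alg}.

\section{Conclusion and Future Research}\label{sec:end}
Batch moves halve the number of sorting tracks needed in the worst case, but they make it harder to decide how many a given train needs. The problem is polynomial for two tracks and $\mathcal{NP}$-complete from three tracks on. Under the midnight constraint, a longest increasing subsequence computation gives way to an $\mathcal{NP}$-hard problem. Both reductions rest on rule (C3), the choice between coupling two cars as they enter and coupling them as they leave.

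Three questions remain. Our three-track reduction uses batches of up to three cars, and we do not know whether batches of two already cause hardness. We also do not know whether the midnight problem is fixed-parameter tractable in $k$. Finally, it would be useful to minimize the number of batch shuffles on two tracks when no zero-shuffle plan exists.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}
\hspace*{-1.5em}Ajaykrishnan E S, Ganian, R., Lokshtanov, D., \& Surianarayanan, V. (2026). A quasi-polynomial time algorithm for 3-coloring circle graphs. \emph{SOSA 2026}, 65--80. arXiv:2511.09707.

Albert, M. H., \& Atkinson, M. D. (2002). Sorting with a forklift. arXiv:cs/0209016.

Aspvall, B., Plass, M. F., \& Tarjan, R. E. (1979). A linear-time algorithm for testing the truth of certain quantified Boolean formulas. \emph{Information Processing Letters, 8}, 121--123.

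Bachmann, P., Rutter, I., \& Stumpf, P. (2024). On 3-coloring circle graphs. \emph{Journal of Graph Algorithms and Applications, 28}, 389--402.

de Berg, M., \& Khosravi, A. (2012). Optimal binary space partitions for segments in the plane. \emph{International Journal of Computational Geometry \& Applications, 22}, 187--205.

Di Battista, G., Tamassia, R., \& Tollis, I. G. (1992). Area requirement and symmetry display of planar upward drawings. \emph{Discrete \& Computational Geometry, 7}, 381--401.

Dujmovi\'c, V., \& Wood, D. R. (2005). Stacks, queues and tracks: Layouts of graph subdivisions. \emph{Discrete Mathematics \& Theoretical Computer Science, 7}, 155--202.

Even, S., \& Itai, A. (1971). Queues, stacks and graphs. In \emph{Theory of Machines and Computations} (pp.~71--86). Academic Press.

Impagliazzo, R., Paturi, R., \& Zane, F. (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences, 63}, 512--530.

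K\"onig, F. G., \& L\"ubbecke, M. E. (2008). Sorting with complete networks of stacks. \emph{ISAAC 2008}, 895--906.

Polynomial-time algorithm for 3-coloring of circle graphs. (2026). arXiv:2612.36119.

Rosenstiehl, P., \& Tarjan, R. E. (1984). Gauss codes, planar Hamiltonian graphs, and stack-sortable permutations. \emph{Journal of Algorithms, 5}, 375--390.

Unger, W. (1988). On the $k$-colouring of circle-graphs. \emph{STACS 1988}, 61--72.

Zhang, R., Liu, S., \& Kopfer, H. (2016). Tree search procedures for the blocks relocation problem with batch moves. \emph{Flexible Services and Manufacturing Journal, 28}, 397--424.

Zhao, R., \& Geunes, J. (2026a). A novel hybrid heuristic-reinforcement learning optimization approach for a class of railcar shunting problems. arXiv:2603.05579.

Zhao, R., \& Geunes, J. (2026b). Optimization of the railcar assignment problem using zone-based double deep reinforcement learning. arXiv:2608.18442.

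Zhao, R., Geunes, J., \& Nie, X. (2025). Optimizing railcar movements to create outbound trains in a freight railyard. arXiv:2505.06510.\par
\endgroup

\appendix
\section{Proofs for the Model}\label{app:model}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reduce}}]
Erase the deleted car from a plan for $\sigma$, and drop any move that becomes empty. For the converse, follow a plan for $\sigma'$ while keeping $a_{i+1}$ coupled directly below $a_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:model}}]
\emph{From a plan to a coloring.} Color each car by its sorting track. Every exit batch reads $[y\ \ y-1\ \cdots\ x]$. A car lying above a smaller car on a sorting track can leave neither before nor after that car, so the two leave together. We deduce four facts.
\begin{enumerate}
\item[(a)] \emph{Entry batches are increasing.} If $a_i>a_{i+1}$ enter together, they leave together and are adjacent. Then $a_{i+1}=a_i-1$, whereas $\sigma$ is reduced.
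\item[(b)] \emph{No two cars share both an entry batch and an exit batch.} The smaller car is above in the former and below in the latter. It follows that the cars of an exit batch enter in separate moves, in increasing order.
\item[(c)] \emph{Overlapping cars $x<y$ of the same color share a batch.} Some $z<x$ follows $y$ in $\sigma$, so $x$ is on the track just after $y$ enters. Unless they entered together, $y$ lies above $x$, and they leave together.
\item[(d)] \emph{Overlapping cars $x<y$ that share an entry (exit) batch share an entry (exit) vertex.} By (a) or (b), the part of the batch from $x$ to $y$ increases in both number and position. Its cars all exceed and precede the car $z$ in (c), so they are waiting and lie in one run.
\end{enumerate}
Rule (C1) follows from \eqref{eq:overlap}, (c), and (d). For (C2), let $x<w<y$ be arcs at one vertex, with $x$ and $y$ of the same color. Car $w$ lies between them in both number and position, so it belongs to the batch that they share.

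For (C3), let $x$ and $y$ be parallel arcs of the same color. Suppose that an arc $e$ of this color, outside their bundle, meets their entry vertex. By (c) and (d), $e$ shares an entry batch with each of them, so $x$ and $y$ enter together. Such an arc at their exit vertex likewise makes them leave together. By (b), these cannot both occur.

\emph{From a coloring to a plan.} Each arc uses the track given by its color. A car that is not waiting uses track 1 and moves alone. At each vertex, take the color classes as batches, with one exception. Whenever the arcs of one color in one bundle form a set $S$ with $|S|\ge2$, rule (C3) says that $S$ is a whole class at one or both of its ends. Choose one such end and split $S$ there into single cars.

This splitting ensures that no two cars share both batches. Moreover, overlapping cars of the same color do share a batch. Indeed, they share a vertex by \eqref{eq:overlap} and (C1). If they are not parallel, their class at that vertex is not split. If they are parallel, it is split at only one end.

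By (C2), each batch consists of consecutive events of the timetable, so we can schedule the moves in timetable order. The entry moves are clearly possible. When an exit batch $O$ is due, all its cars have entered and all smaller cars have left. The cars of $O$ entered in separate moves and in increasing order, so they are stacked in decreasing order from the top. Suppose that some $y\notin O$ lies above some $x\in O$. Then $y>x$. Entry batches are increasing, so $y$ entered in a later move than $x$. Hence $x$ and $y$ overlap, have the same color, and share no batch, a contradiction. Thus $O$ is on top of its track and moves to the sink in the required order.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:realize}}]
Scan $D$ from left to right. At an entry (exit) vertex, list the arrivals (departures) of its arcs in their order. Between consecutive vertices insert two new \emph{spacer} cars $s,s'$, with the events ``$s$ arrives, $s$ departs, $s'$ arrives, $s'$ departs.'' Number all cars by departure, and let $\sigma$ be their order of arrival. There are at most $2m$ vertices, and hence at most $5m$ cars.

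The last arrival before the departure of any car $x$ is that of a spacer $z\le x$, and all cars up to $x$ have arrived by then. Thus $\rho(x)=\pi(z)$. The list is therefore the timetable of $\sigma$, and the waiting cars are exactly the arcs of $D$. The arcs at each vertex form a run, delimited by spacers, so $D(\sigma)=D$.

If $a_i>a_{i+1}$, then $a_i$ is waiting and is the last arc at its entry vertex. So $a_{i+1}$ is the first spacer $s$ of a pair, and $s+1=s'\ne a_i$. Hence $\sigma$ is reduced.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:half}}]
Divide $a_1,\dots,a_{n-1}$ into $\lfloor n/2\rfloor$ segments of at most two cars, and give each its own track. Move an increasing pair together and a decreasing pair separately. Each track then has its smaller car on top. The cars can now leave one by one, with $a_n$ passing through any track when it is due.

For the lower bound, Lemma~\ref{lem:reduce} lets us assume that $n=2m$ with $m\ge5$. Define $\tau$ on $\{1,\dots,m-1\}$ by $\tau(j)\equiv j+2\pmod{m-1}$, so that $|\tau(j)-j|\ge2$. Put $o_j=2\tau(j)+1$ and
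\[
\sigma=[2\ \ o_1\ \ 4\ \ o_2\ \cdots\ o_{m-1}\ \ 2m\ \ 1].
\]
Neighboring cars differ by at least 3, so $\sigma$ is reduced. The $m$ even cars overlap pairwise. If two of them shared a run of either kind, we would have $o_j=2j+1$ for some $j$. They therefore cross pairwise and need $m$ colors.
\end{proof}

\section{Algorithms}\label{app:alg}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:normal}}]
Take a valid 2-coloring. By (C2), every color present at a vertex appears on the first or the last arc there. Two equally colored arcs of an enclosed bundle would thus violate (C3).

Now let $B$ be a bundle that is not enclosed and uses both colors. No arc crosses $B$. Its first and last arcs have different colors, say $\alpha$ and $\beta$. At either end of $B$, all earlier arcs have color $\alpha$ and all later arcs have color $\beta$. If one end has no earlier arc, recolor all of $B$ with $\alpha$. Otherwise one end has no later arc, and we recolor $B$ with $\beta$.

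Rules (C1) and (C2) still hold, and $B$ satisfies (C3) at the end just identified. No other bundle starts to violate (C3), because the set of colors on $B$ has only shrunk. Repeating this step gives a normal coloring.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:forest}}]
View arcs as closed intervals. Nonparallel arcs at a common vertex are strictly nested. Write $A\to B$ for distinct blocks $A,B$ if some corner consists of arcs $e\in A$ and $f\in B$ with $e\subsetneq f$.

In this situation every arc of $A$ is strictly contained in $f$. Indeed, if an arc of $A$ crosses an arc contained in $f$, it has an end in the interior of $f$. It does not cross $f$, so it too is contained in $f$. Containment therefore spreads through $A$, and it is strict because no arc of $A$ is parallel to $f$. The length of the longest arc in a block thus increases along every arrow, so there is no directed cycle.

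Suppose that $A\to B$ through $e\subsetneq f$ and $A\to B'$ through $e'\subsetneq f'$, where $B\ne B'$. Both $f$ and $f'$ contain $e$, and they are neither crossing nor parallel. By symmetry we may assume that $f\subsetneq f'$. Then $e'\subsetneq f\subsetneq f'$. The common vertex of $e'$ and $f'$ is therefore an end of $f$, and $f$ lies between them there. This contradicts that they form a corner.

Each block thus has at most one outgoing arrow. Any cycle of $F$ would then be directed, so $F$ is a forest.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:two}}]
The algorithm has four steps.

\emph{Step 1.} Reduce $\sigma$, and construct $D(\sigma)$, its blocks, and $F$.

\emph{Step 2.} Rule (C1) and normality prescribe, for every crossing or parallel pair, whether its colors agree. Find a coloring $c_0$ in $\{0,1\}$ that meets these requirements by graph search, and reject if there is none. The colorings that meet them are exactly those obtained from $c_0$ by adding a bit $\varepsilon_A$ modulo 2 on each block $A$.

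\emph{Step 3.} Introduce a variable $y_{AB}=\varepsilon_A\oplus\varepsilon_B$ for each edge $AB$ of $F$. By Lemma~\ref{lem:forest}, every assignment to these variables arises from some choice of the bits $\varepsilon_A$. For a corner $\gamma$, let $\Delta_\gamma$ say that its two arcs have different colors. This is a constant if they lie in one block, and a literal of $y_{AB}$ if they lie in distinct blocks $A$ and $B$. Form the following clauses.
\begin{itemize}
\item Include $\neg\Delta_\gamma\vee\neg\Delta_{\gamma'}$ for every two distinct corners at the same vertex.
\item For every bundle that has at least two arcs and is not enclosed, include $\Delta_\gamma\vee\Delta_{\gamma'}$ whenever $\gamma$ and $\gamma'$ lie at its opposite ends and each has exactly one arc in the bundle.
\end{itemize}
The first family says that the color changes at most once at each vertex, which is (C2). Given (C2), the color of a monochromatic bundle appears outside the bundle at a given end exactly when it appears on an arc next to the bundle there. The second family therefore expresses (C3). Enclosed bundles satisfy (C3) by normality.

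\emph{Step 4.} Solve this 2-SAT instance in time linear in its size (Aspvall, Plass, \& Tarjan, 1979). Reject if it is unsatisfiable. Otherwise recover the coloring and convert it to a plan.

Correctness follows from Lemmas~\ref{lem:reduce} and~\ref{lem:normal} and Theorem~\ref{th:model}. There are $O(n)$ arcs and corners, so each step takes $O(n^2)$ time.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:dp}}]
We use the obstruction that Albert and Atkinson (2002, Proposition~2) identified for one stack. Once all cars have entered, the plan can be completed if and only if no car $y$ lies directly above a car $x<y-1$.

Such a pair would have to leave together and would be misplaced in the sink. Conversely, if there is no such pair and $x$ is the smallest remaining car, then the cars above $x$ are successively $x+1,x+2,\dots$. They can leave with $x$ in one move, and we repeat.

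Whether an entry move creates the obstruction depends only on its batch and on the top car of the receiving track. It thus suffices to search the states given by the number of cars that have entered and the top car, if any, of each track. There are at most $(n+1)^{k+1}$ states, each with at most $kn$ successors.
\end{proof}

\section{Complexity Results}
A plan has at most $2n$ moves, so all the problems considered here belong to $\mathcal{NP}$.

\subsection{Proof of Theorem~\ref{th:three}}\label{app:three}
When every vertex has degree one, valid colorings are the proper colorings of a circle graph, and every circle graph arises in this way. For $k\ge4$, the result of Unger (1988), Lemma~\ref{lem:realize}, and Theorem~\ref{th:model} therefore recover the hardness shown by Zhao et al.\ (2025). From now on let $k=3$.

\paragraph{Wires.}
A \emph{wire} consists of two parallel arcs, called its \emph{core}, one further arc at their entry vertex, called its \emph{tail}, and at most one further arc at their exit vertex, called its \emph{head}. In a coloring, the wire is \emph{tight} if its tail and both core arcs have the same color. By (C3), the head of a tight wire differs in color from its core. Tight wires will represent false literals.

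\paragraph{Gadgets.}
We place gadgets from left to right in disjoint intervals of the line. Each core starts in one gadget and ends in a later one. Every other arc is \emph{local} to one gadget. A core that starts or ends in a gadget crosses exactly those local arcs of the gadget that contain this end in their interior. It crosses no local arc of any other gadget.

While building the diagram, we keep the unfinished wires on three stacks, numbered $1,2,3$. A wire is pushed when its core starts and popped when its core ends. Cores assigned to the same stack therefore never cross. The coordinates below are local to each gadget, and $\{i,j,l\}=\{1,2,3\}$.

\begin{itemize}
\item $\op{Variable}$ has local arcs
\[
e=(1,4),\quad t=(3,6),\quad g=(5,8),\quad t'=(7,10),\quad f=(2,9).
\]
Their crossing graph is the cycle $e,t,g,t',f$. Two wires, with tails $t$ and $t'$, start at 3 and 7 and are pushed on stack 1. The first core crosses $e$ and $f$, and the second crosses $f$ and $g$.

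\item $\op{Move}(i,j)$ has local arcs $b=(1,3)$ and $t=(2,4)$. The top wire of stack $i$, the input, ends at 3 with head $b$. An output wire with tail $t$ starts at 2 and is pushed on stack $j$. Both $b$ and the input core cross both $t$ and the output core.

\item $\op{Copy}(i,j)$ is a $\op{Move}(i,j)$ in which an auxiliary wire with tail $b$ also starts at 1 and is pushed on stack $l$, followed at once by $\op{Move}(l,i)$. The input is thus replaced by two outputs, on stacks $j$ and $i$. The auxiliary core crosses the input core. It also crosses the output core on stack $j$, since it starts before that core and ends beneath it.

\item $\op{Drop}$ is a single exit vertex, where the top wire of stack 1 ends without a head.

\item $\op{Clause}$ has local arcs
\[
f=(2,13),\qquad b_s=(4s-3,\,4s),\qquad g_s=(4s-1,\,4s+2)\qquad(s=1,2,3).
\]
Their crossing graph is the cycle $f,b_1,g_1,b_2,g_2,b_3,g_3$. The top three wires of stack 3 end at $4,8,12$, with heads $b_1,b_2,b_3$. Core $s$ crosses $f$ and $g_s$.
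\end{itemize}

\begin{lemma}\label{lem:gadgets}
In every valid 3-coloring $c$:
\begin{enumerate}
\item[\rm(i)] at least one wire of each $\op{Variable}$ is tight;
\item[\rm(ii)] if the input of a $\op{Move}$ or $\op{Copy}$ is tight, so are its outputs;
\item[\rm(iii)] the three wires of a $\op{Clause}$ are not all tight.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The arcs $e$ and $f$ have different colors, so both arcs of the first core have the third color. If this wire is not tight, then $c(t)=c(f)$, because $t$ crosses $e$. Hence $c(g)\ne c(f)$. The tail $t'$ and the second core cross both $f$ and $g$, so the second wire is tight.

(ii) If the input of a $\op{Move}$ is tight, its core and $b$ have different colors. The output core and $t$ must all take the third color. In a $\op{Copy}$, the input core and this output core are then monochromatic and of different colors. Both $b$ and the auxiliary core avoid these two colors. So the auxiliary wire is tight, and hence so is the output of the second $\op{Move}$.

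(iii) Suppose that all three are tight. We have $c(b_1)\ne c(f)$. Whenever $c(b_s)\ne c(f)$, the arc $f$, the head $b_s$, and core $s$ have three different colors. This forces $c(g_s)=c(f)$ and, for $s<3$, $c(b_{s+1})\ne c(f)$. We reach $c(g_3)=c(f)$, although these arcs cross.
\end{proof}

\paragraph{The reduction.}
Let $\varphi$ be a formula with $m\ge2$ clauses of three literals each, in which every variable occurs. For each variable $x$, apply $\op{Variable}$ and label its two wires $x$ and $\bar x$. For each of them, top wire first, apply $\op{Copy}(1,3)$ once per occurrence of its literal and then apply $\op{Drop}$. Outputs and auxiliary wires inherit the label of the input. Stack 3 now holds one wire for each of the $3m$ occurrences.

Next, radix sort these wires by clause index. For each binary digit, least significant first, use $\op{Move}$ to send every wire of stack 3 to stack 1 or 2 according to that digit. Then return all of stack 2, followed by all of stack 1. Each round preserves the order among wires with the same digit, so the wires of each clause end up consecutive. (The same routing idea underlies three-page layouts of graph subdivisions; see Dujmovi\'c and Wood, 2005.) Finally, apply $\op{Clause}$ $m$ times. The resulting diagram $D_\varphi$ has $O(m\log m)$ arcs and maximum degree three.

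Suppose that $D_\varphi$ has a valid 3-coloring. Make $x$ true exactly when the wire labeled $x$ in its $\op{Variable}$ is not tight. By Lemma~\ref{lem:gadgets}(i) and (ii), every wire with a false label is tight. By (iii), every clause has a true literal.

Conversely, fix a satisfying assignment. Give each core the number of its stack as its color. We color the local arcs so that a wire is tight exactly when its label is false.
\begin{itemize}
\item In a $\op{Variable}$, give color 1 to the tail of the false wire. Color the remaining path alternately with 2 and 3.
\item In a $\op{Move}(i,j)$, let $(c(b),c(t))=(l,j)$ if the label is false, and $(c(b),c(t))=(i,l)$ if it is true. In a $\op{Copy}$, this also makes the auxiliary wire tight exactly when the label is false.
\item In a $\op{Clause}$, give color 3 to the head of one true wire. Color the remaining path alternately with 1 and 2.
\end{itemize}
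The crossings listed above show that (C1) holds. Each vertex carries either a single arc, or a monochromatic core and at most one other arc, so (C2) holds. No tight wire has a head of its own color, so (C3) holds.

By Lemma~\ref{lem:realize} and Theorem~\ref{th:model}, we obtain a train of $n=O(m\log m)$ cars that has a plan on three tracks if and only if $\varphi$ is satisfiable. When a plan exists, there is one whose batches have at most three cars. An algorithm running in time $2^{o(n/\log n)}$ would solve 3-SAT in time $2^{o(m)}$, which ETH excludes (Impagliazzo, Paturi, \& Zane, 2001). \qed

\subsection{Proof of Theorem~\ref{th:midnight}}\label{app:midnight}
Call an arc diagram \emph{split} if all its entry vertices precede all its exit vertices. Spacers cannot leave early in a midnight plan, so we need a replacement for Lemma~\ref{lem:realize}.

\begin{lemma}\label{lem:split}
Given a split diagram $D$, one can construct in polynomial time a train that has a midnight plan on $k+1$ tracks if and only if $D$ has a valid $k$-coloring.
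\end{lemma}
\begin{proof}
Let $U_1,\dots,U_p$ and $W_1,\dots,W_q$ be the ordered lists of arcs at the successive entry and exit vertices. Add new cars $\ell_i,m_j,\omega,\omega',z$, and put
\[
\sigma=[U_1\ \ell_1\ \cdots\ U_p\ \ell_p\ \ \omega\ \omega'\ \ m_q\ \cdots\ m_1\ \ z],
\]
with the cars numbered in the order
\[
z,\ W_1,m_1,\dots,W_q,m_q,\ \omega,\omega',\ \ell_p,\dots,\ell_1.
\]
Every descent of $\sigma$ is by at least two, so $\sigma$ is reduced. All cars except $z$ are waiting. The entry runs are the lists $U_i\ell_i$, the pair $\omega\omega'$, and the single cars $m_j$. The exit runs are the lists $W_jm_j$, the pair $\omega\omega'$, and the single cars $\ell_i$.

Thus $D(\sigma)$ consists of $D$ and some added arcs, one of which comes last at each vertex of $D$. The only added arcs that overlap each other are $\omega$ and $\omega'$, and no other arc meets their ends. A valid coloring of $D$ therefore extends by giving one new color to all added arcs. Conversely, $\omega$ crosses every arc of $D$, so a valid $(k+1)$-coloring of $D(\sigma)$ restricts to a valid $k$-coloring of $D$.

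By Theorem~\ref{th:model}, it remains to see that $\sigma$ has a plan exactly when $\sigma$ with $z$ deleted has a midnight plan on the same number of tracks. In a plan for $\sigma$, nothing leaves before $z$ enters, so erasing $z$ gives a midnight plan. In the other direction, pass $z$ through any track just after the last entry move.
\end{proof}

It now suffices to prove that valid $k$-coloring of split diagrams is $\mathcal{NP}$-hard. Regard an arc as the point $(X,Y)$ given by its entry and exit vertices. Write $x\preceq y$ if $x$ is at most $y$ in both coordinates, with parallel arcs compared by their fixed order. Two distinct arcs are comparable exactly when they cross or share a vertex. They cross exactly when one is strictly smaller in both coordinates. A coloring by positive integers is \emph{monotone} if it is nondecreasing along $\preceq$.

\begin{lemma}\label{lem:monotone}
A split diagram with a valid $k$-coloring has a monotone valid coloring with colors in $\{1,\dots,k\}$.
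\end{lemma}
\begin{proof}
Given a valid coloring $c$, put $h(y)=|\{c(x):x\preceq y\}|$. This is monotone, so it satisfies (C2). Suppose that $x\prec y$ and $h(x)=h(y)$. Then some $w\preceq x$ has $c(w)=c(y)$. By (C1), $w$ and $y$ share a vertex. As $w\preceq x\prec y$, the arc $x$ meets that vertex too, and (C2) gives $c(x)=c(y)$. Any violation of (C1) or (C3) by $h$ would therefore also be a violation by $c$.
\end{proof}

\paragraph{Operations.}
We build a split diagram point by point, in the manner of a dominance drawing (Di Battista, Tamassia, \& Tollis, 1992). The \emph{row} is the list of its $\preceq$-maximal arcs, in increasing order of $X$ and hence in decreasing order of $Y$. Each arc also receives a \emph{depth} $d$. We start with one arc, of depth 1.

An operation takes as input one element $p$ of the row, or two neighboring elements $p,p'$ of equal depth. It adds the arcs in Table~\ref{tab:ops}, all of depth $d(p)+1$. There, $(X,Y)$ is the coordinatewise maximum of the inputs. The values $X^+<X^{++}$ are new and are inserted immediately after $X$ among the first coordinates in use, and likewise for $Y^+<Y^{++}$. The arcs named $q$ and $q'$ are the \emph{outputs}. Before each $\op{Max}$ or $\op{Min}$, we apply $\op{Step}$ at least once to each input, and as often as needed to make the depths equal. For a coloring $h$, the \emph{delay} of an arc is $\delta=h-d$.

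\begin{table}[h]
\centering\small
\caption{Operations on the row.}\label{tab:ops}
\begin{tabular}{lll}
\toprule
Operation & New arcs & Effect on delays\\
\midrule
$\op{Step}(p)$ & $q=(X^+,Y^+)$ & $\delta(q)\ge\delta(p)$\\
$\op{Fork}(p)$ & $q=(X^+,Y^{++})$, $q'=(X^{++},Y^+)$ & $\delta(q),\delta(q')\ge\delta(p)$\\
$\op{Choose}(p)$ & as in $\op{Fork}$, and $v\prec v'$ at $(X^+,Y^+)$ & as in $\op{Fork}$, at least one strictly\\
$\op{Max}(p,p')$ & $q=(X^+,Y^+)$ & $\delta(q)\ge\max\{\delta(p),\delta(p')\}$\\
$\op{Min}(p,p')$ & $v\prec q$, both at $(X,Y)$ & $\delta(q)\ge\min\{\delta(p),\delta(p')\}$\\
\bottomrule
\end{tabular}
\end{table}

No old arc lies above a new one, since the inputs were maximal. Also, an old arc $x$ lies below a new one only if it is at most some input. For one input this is immediate. For two inputs, with $p$ to the left of $p'$, such an arc has $X(x)\le X(p')$ and $Y(x)\le Y(p)$. It is at most some element of the row, which gives $X(x)\le X(p)$ or $Y(x)\le Y(p')$, and hence $x\preceq p$ or $x\preceq p'$. The outputs therefore replace the inputs in the row.

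\begin{lemma}\label{lem:ops}
\leavevmode
\begin{enumerate}
\item[\rm(i)] Every monotone valid coloring satisfies the inequalities of Table~\ref{tab:ops}. In particular, all delays are nonnegative.
\item[\rm(ii)] Give the initial arc delay 0. Give the new arcs of $\op{Step}$, $\op{Fork}$, and $\op{Choose}$ the delay of the input, except that one freely selected output of each $\op{Choose}$ gets one more. Give the new arcs of $\op{Max}$ and $\op{Min}$ the maximum and the minimum input delay, respectively. If the input delays of each $\op{Min}$ differ by at most one, then $h=d+\delta$ is monotone and valid.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Except in $\op{Min}$, every new arc crosses every input and so has a larger color. If both outputs of a $\op{Choose}$ had color $h(p)+1$, then so would $v$ and $v'$, contrary to (C3). If a $\op{Min}$ had $h(q)\le\min\{h(p),h(p')\}$, then $p,p',v,q$ would have one color by monotonicity, again contrary to (C3).

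(ii) Call the arcs $v,v',q,q'$ of a $\op{Choose}$, or $p,p',v,q$ of a $\op{Min}$, a \emph{cluster}. Since the inputs of each $\op{Min}$ were created by $\op{Step}$, the clusters are disjoint, and arcs that share a vertex lie in one cluster. No cluster is monochromatic, which gives (C3).

Call a pair $x\prec y$ a \emph{link} if $y$ is created by some operation and $x$ is an input or another new arc of that operation. By the paragraph preceding the lemma, $\prec$ is the transitive closure of the links. The color $h$ never decreases along a link; for $\op{Min}$, this uses the hypothesis on its input delays. Hence $h$ is monotone and satisfies (C2). Moreover, $h$ strictly increases along every link that is not inside a cluster. Distinct comparable arcs of equal color thus lie in one cluster. No two arcs of a cluster cross, which gives (C1).
\end{proof}

\paragraph{Routines.}
One element $g$ of the row is the \emph{guard}. Initially it is the only element. We use three routines, each of which produces a new guard.
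\begin{itemize}
\item $\op{New}$ applies $\op{Choose}$ to $g$, then $\op{Fork}$ to both outputs, and then $\op{Min}$ to the middle two of the four results. This replaces $g$ by three elements $y,g,y'$, the middle one being the new guard.
\item $\op{Check}$ takes a nonempty segment of the row next to the guard and combines it into one element by repeated use of $\op{Min}$. It then applies $\op{Max}$ to that element and the guard, giving the new guard.
\item $\op{Pass}$ moves the guard past a neighbor $x$. If the row contains $x,g$, apply $\op{New}$ to obtain $x,y,g,y'$, and then $\op{Check}$ the segment $x,y$. This leaves $g,y'$, and $y'$ takes over the role of $x$. The other direction is symmetric.
\end{itemize}

By Lemma~\ref{lem:ops}(i), in a monotone valid coloring each guard has at least the delay of the preceding guard. If the last guard has delay 0, then all guards do, and the following properties hold.
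\begin{enumerate}
\item[(P1)] In each $\op{New}$, at least one of $y,y'$ has positive delay.
\item[(P2)] Each checked segment contains an element of delay 0.
\item[(P3)] In each $\op{Pass}$, if $x$ has positive delay, so does $y'$.
\end{enumerate}
Here (P3) follows from (P1) and (P2).

\paragraph{The reduction.}
De Berg and Khosravi (2012) proved the following form of satisfiability $\mathcal{NP}$-complete. Each clause has at most three literals, either all positive or all negative. The input includes a drawing with the variables as disjoint intervals of a horizontal line, the positive clauses above the line, and the negative clauses below it. Vertical legs join the clauses to their variables without crossings. By repeatedly deleting variables that do not occur with both signs, together with their clauses, we may assume that every variable occurs with both signs. Let $x_1,\dots,x_N$ be the variables from left to right.

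For $i=1,\dots,N$, apply $\op{New}$, and label its left result $x_i$ and its right result $\bar x_i$. Use $\op{Fork}$ to obtain one element for each occurrence of these literals. Labels are inherited through $\op{Step}$, $\op{Fork}$, and $\op{Pass}$. We identify the elements left of the guard with the upper legs in left-to-right order, and those right of the guard with the lower legs in right-to-left order.

By planarity, the occurrences of two clauses never alternate in the pattern $C,C',C,C'$. Ignoring the guard, a clause of shortest span therefore occupies a segment of the row. Use $\op{Pass}$ to bring the guard next to this segment, $\op{Check}$ the segment, and repeat. Eventually only the guard remains. Let $D$ be the resulting diagram, and let $k$ be the depth of this last guard.

There are polynomially many operations apart from the equalizing uses of $\op{Step}$. Each of them, with its equalization, raises the largest depth by at most two. The construction therefore has polynomial size.

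Suppose that $D$ has a valid $k$-coloring. By Lemma~\ref{lem:monotone}, we may take it to be monotone, and the last guard then has delay 0. Make $x_i$ true exactly when the left result of its $\op{New}$ has delay 0. By (P1), (P3), and Lemma~\ref{lem:ops}(i), every element with a false label has positive delay. By (P2), every clause has a true literal.

Conversely, fix a satisfying assignment and apply Lemma~\ref{lem:ops}(ii). From a guard of delay 0, $\op{New}$ can give $y,g,y'$ the delays $0,0,1$ or $1,0,0$, as we please. For each variable, give the true literal delay 0. In each $\op{Pass}$, choose $\delta(y')=\delta(x)$, so that $\delta(y)=1-\delta(x)$. Every checked segment then contains an element of delay 0. Hence all guards have delay 0 and all delays lie in $\{0,1\}$, so the coloring is monotone and valid. The last guard is the unique maximal arc and has color $k$, so at most $k$ colors are used.

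Thus $D$ has a valid $k$-coloring if and only if the formula is satisfiable. Lemma~\ref{lem:split} completes the proof. \qed

\end{document}
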